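# Spikes and Holes in Local-Stochastic Volatility Models Calibrated by Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal transport local-stochastic volatility model of Guo, Loeper and Wang behaves at the strikes to which it is calibrated. Suppose that the cost grows like the power $1+p$ of the variance. At every quoted strike and maturity with a positive Lagrange multiplier, the calibrated variance blows up along an explicit Barenblatt profile. This spike drives mass away from the strike. Locally in the variance factor, the probability of ending within distance $r$ of the strike is asymptotic to a positive constant times $r^{1+1/p}$. If the Feller ratio exceeds $1+1/p$, the same holds for the marginal law, so the implied density vanishes at the strike. Such a strike exists as soon as one quote exceeds its price in the reference Heston model.

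## 1 Introduction

The formula of Dupire (1994) needs option prices at all strikes, whereas markets quote finitely many. Variational calibration avoids interpolating them: among all models that match the quotes, it selects the one closest to a reference. The idea goes back to Avellaneda et al. (1997). Building on the semimartingale transport of Tan and Touzi (2013), Guo, Loeper and Wang (2022) developed it for Local-Stochastic Volatility (LSV) models, with a Heston reference and a power cost. Their OT-LSV model prices every strike, so it produces an interpolation of its own. We ask what this interpolation looks like at its nodes.

Numerical work points to a singularity. Avellaneda et al. (1997), Guo, Loeper, Obłój and Wang (2021) and Joseph, Loeper and Obłój (2023) all observe spikes in the calibrated volatility, and the last two smooth the surface and recalibrate. The existing theory does not describe these spikes. Samperi (2002) smooths the payoffs. Chassagneux et al. (2026a, 2026b) allow kinked payoffs and prove well-posedness and stability, but for bounded, uniformly elliptic characteristics, and their regularity estimates hold away from the maturities. To our knowledge, neither the shape of the spikes nor their effect on the calibrated law has been determined.

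In this paper we determine both at every quote with a positive multiplier. We allow any number of maturities and any correlation in $(-1,1)$, and the variance factor may reach zero. For the value $p=4$ used by Guo, Loeper and Wang, the variance spike at time $s$ before maturity has height of order $s^{-1/9}$ and width of order $s^{4/9}$. Locally in the variance factor, the terminal density vanishes like $|K-K_i|^{1/4}$ in an integrated sense.

The proof uses the time derivative of the value function. It behaves like a local martingale along the calibrated process, and its singular part concentrates on the spike. This fixes the probability of lying in the spike, and a Jacobi diffusion describes how that mass leaves it.

Several ingredients are borrowed. Huesmann and Trevisan (2019) linked one-dimensional martingale transport to the porous medium equation, whose Barenblatt solution is classical (Vázquez, 2007). Martingale properties of the optimal running cost appear in Backhoff-Veraguas and Beiglböck (2023) and Backhoff-Veraguas and Zhang (2024). Estimating a time derivative by rescaling follows Bénilan and Crandall (1981), and combining time changes with changes of measure follows Krylov (2004).

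The results have three limits. We do not treat negative multipliers. We obtain asymptotics of distribution functions, not pointwise bounds on a density. For Feller ratios at most $1+1/p$, the asymptotics are proved only locally in the variance factor.

Section 2 fixes the setting. Section 3 states and proves the main results, and Section 4 draws the consequences for the smile. Four estimates on the control problem are proved in the Appendix.

## 2 Preliminaries

Fix $\kappa,\theta,\xi>0$, $\eta\in(-1,1)$ and $p>1$, and set
$$\alpha=1-\eta^2,\qquad \nu=\frac{2\kappa\theta}{\xi^2},\qquad m=1+\frac1p,\qquad \gamma=\frac{p}{2p+1}.$$
Then $\frac13<\gamma<\frac12$ and $m\gamma=1-\gamma=(1-2\gamma)(1+p)$. Let
$$h(u)=au^{1+p}+bu^{1-p}-a-b,\qquad a(p+1)=b(p-1)>0.$$
This function is convex on $(0,\infty)$, with minimum $h(1)=0$.

A *model* started at $x=(z,v)\in\mathbb R\times[0,\infty)$ is a filtered probability space with a two-dimensional Brownian motion $(W,B)$, a progressive process $u>0$, and the solution $X=(Z,V)$ of
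$$dZ=-\tfrac12\sigma^2dt+\eta\sqrt V\,dW+\sqrt{\alpha Vu}\,dB,\qquad dV=\kappa(\theta-V)dt+\xi\sqrt V\,dW,$$
where $\sigma^2=V(\eta^2+\alpha u)$. Its cost $J_t=\int_0^th(u)\,dt'$ is required to be integrable. These are the dynamics of Guo, Loeper and Wang (2022, Section 4), with deterministic rates absorbed into $Z$, and $h(u)$ is their $H(\sigma^2,V,\eta^2V)$. The choice $u\equiv1$ is the Heston model. We write $M=\int\sqrt{\alpha Vu}\,dB$.

For bounded continuous $f$, let
$$\mathcal S_sf(x)=\sup\mathbb E[f(X_s)-J_s],$$
where the supremum is over models started at $x$. We use two standard facts of weak stochastic control (Haussmann and Lepeltier, 1990; El Karoui and Tan, 2013).

1. The laws of models with $\mathbb EJ_s\le C$ form a compact set on which $\mathbb EJ_s$ is lower semicontinuous, because $h$ is convex and superlinear and the characteristics are affine in $u$. In particular, optimal models exist.
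2. For stopping times $\zeta\le s$, we have $\mathcal S_sf(x)=\sup\mathbb E[\mathcal S_{s-\zeta}f(X_\zeta)-J_\zeta]$. The process $\mathcal S_{s-t}f(X_t)-J_t$ is a supermartingale in every model. In an optimal model it is a martingale, and the conditional law after a stopping time is almost surely optimal.

Time horizons stay in a bounded set. We write $A\lesssim A'$ for $A\le C(1+v)^CA'$, where $v$ is the initial variance. The norm of $L^n(\mathbb P)$ is $\|\cdot\|_n$, and $\mathcal N$ is a standard normal variable. We recall that
$$\Big\|\sup_{t\le s}V_t\Big\|_n\le C(v+s),\qquad \Big\|\sup_{t\le s}|V_t-v|\Big\|_n\lesssim\sqrt{s(v+s)},\qquad \|\sqrt{V_s}-\sqrt v\|_n\lesssim\sqrt s. \tag{1}$$
Also, $\mathbb P(V_t\le w)\le Cw^\nu$ for $t$ bounded away from zero.

**Changing the clock.** For an affine function $b_0$,
$$dZ=\tfrac\eta\xi\,dV+b_0(V)\,dt+dM-\tfrac12d\langle M\rangle.$$
Let $\Gamma$ be a smooth deterministic clock with $\Gamma(0)=0$ and $\Gamma'>0$. Let $D$ be a Girsanov density acting on $W$ only. Suppose that, under $D\cdot\mathbb P$ and in the clock $\Gamma$, a process $\hat V$ solves the equation for $V$. Set $\hat Z_0=z$ and
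$$d\hat Z=\tfrac\eta\xi\,d\hat V+\Gamma'b_0(\hat V)\,dt+dM-\tfrac12d\langle M\rangle,\qquad d\hat J=\Gamma'\,h\Big(\frac{uV}{\Gamma'\hat V}\Big)dt. \tag{2}$$
Under $D\cdot\mathbb P$ and in the clock $\Gamma$, the pair $\hat X=(\hat Z,\hat V)$ is then a model with cost $\hat J$.

## 3 Main results

### 3.1 Formulations

We are given an initial state with $V_0>0$ and prices $c_i$ of the puts $G_i(z)=(K_i-e^z)^+$ with maturities $\tau_i>0$, for $i=1,\dots,N$. The pairs $(\tau_i,K_i)$ are distinct, and $T=\max_i\tau_i$.

**Problem 1.** Find $\mathcal V(c)=\inf\{\mathbb EJ_T:\ \mathbb EG_i(Z_{\tau_i})=c_i\text{ for all }i\}$.

**Assumption 3.1.** The value $\mathcal V(c)$ is finite and the dual problem is attained. That is, for some $\lambda\in\mathbb R^N$,
$$\mathcal V(c)=\lambda\cdot c-\sup\mathbb E\Big[\sum_i\lambda_iG_i(Z_{\tau_i})-J_T\Big]. \tag{3}$$

This is the setting in which Guo, Loeper and Wang construct their model. It says that $\lambda$ is a subgradient of the convex function $\mathcal V$ at $c$, so it holds on the relative interior of $\{\mathcal V<\infty\}$. Let $\mathbb P^*$ be any minimiser of Problem 1. It attains the supremum in (3).

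For the rest of this section, **fix $i$ with $\lambda_i>0$**, and write $\tau=\tau_i$, $k=\log K_i$ and $\mu=\lambda_iK_i$. Let
$$g=\sum_{j:\tau_j=\tau}\lambda_jG_j,\qquad f=g+\Psi,\qquad \varphi(s,x)=\mathcal S_sf(x).$$
Here $\Psi$ is the continuation value. It is zero if $\tau=T$. Otherwise $\Psi=\mathcal S_{\tau'-\tau}\tilde f$, where $\tilde f$ is the analogue of $f$ at the next maturity $\tau'$. By Lemma A.2 and backward induction, $\Psi$ and $f$ are bounded and Lipschitz.

Under $\mathbb P^*$, write $X^s=(Z^s,V^s)=X_{\tau-s}$. For small $s$, the conditional law of $\mathbb P^*$ given $\mathcal F_{\tau-s}$ is optimal for $\varphi(s,X^s)$.

Define the Barenblatt variance
$$\beta(s,y,v)=\frac{\big(R(v)^2s^{2\gamma}-y^2\big)^+}{(2p+1)s},\qquad R(v)^{2p+1}=\frac{(2p+1)^p\,\mu\,(\alpha v)^{1+p}}{2a(1+p)\int_{-1}^1(1-y^2)^p\,dy},$$
and set
$$\Theta=ap\,\Big(\frac{\beta}{\alpha v}\Big)^{1+p},\qquad U(s,y,v)=\int_0^s\Theta(t,y,v)\,dt.$$

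**Theorem 3.2 (The spike).** Let $s_j\downarrow0$ and $(y_j,v_j)\to(y,v)$ with $v>0$. Put $x_j=(k+s_j^\gamma y_j,v_j)$. Take any optimal model for $\varphi(s_j,x_j)$, and let $Y^j_t=s_j^{-\gamma}(Z_{s_jt}-k)$. Then
$$s_j^{-\gamma}\big(\varphi(s_j,x_j)-f(x_j)\big)\to U(1,y,v),\qquad \mathbb E\int_0^1\big|s_j^{1-2\gamma}\sigma^2_{s_jt}-\beta(1-t,Y^j_t,v)\big|\,dt\to0.$$
Moreover, $Y^j$ converges in law to the unique solution of
$$dY_t=\sqrt{\beta(1-t,Y_t,v)}\,dB_t,\qquad Y_0=y. \tag{4}$$

**Theorem 3.3 (The hole).** There is a Radon measure $\Lambda$ on $(0,\infty)$, charging every open interval, such that for all $\chi\in C_c(0,\infty)$ and both signs,
$$\lim_{r\downarrow0}\ r^{-(1+1/p)}\,\mathbb E^*\big[\chi(V_\tau);\ 0\le\pm(Z_\tau-k)\le r\big]=\int\chi\,d\Lambda. \tag{5}$$
If $\nu>1+1/p$, then $\Lambda$ is finite and (5) also holds for $\chi\equiv1$.

### 3.2 The Barenblatt limit

*Proof of Theorem 3.2.* **Step 1: the limit problem.** Where $\beta>0$, direct calculation gives $2\beta_s=\beta\beta_{yy}+p\beta_y^2$. Hence $w=2a(1+p)\beta^p/(\alpha v)^{1+p}$ satisfies $w_s=\Theta_{yy}$. By the choice of $R$, we have $w(s,\cdot)\to\mu\delta_0$ as $s\downarrow0$. Therefore $\Phi=\frac\mu2|y|+U$ is $C^{1,2}$ for $s>0$, with $\Phi_s=\Theta$, $\Phi_{yy}=w$ and $|\Phi_y|\le\mu/2$.

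Let $u^*=\beta/(\alpha v)$. Since $p>1$, every $\bar u\ge0$ satisfies
$$\Phi_s-\tfrac12\alpha v\bar u\,\Phi_{yy}+a\bar u^{1+p}=a\big(\bar u^{1+p}-(1+p)(u^*)^p\bar u+p(u^*)^{1+p}\big)\ge a|\bar u-u^*|^{1+p}.$$
For $\bar Y=y+\int\sqrt{\alpha v\bar u}\,dB$, Itô's formula gives
$$\mathbb E\Big[\tfrac\mu2(|\bar Y_1|-|y|)-a\int_0^1\bar u^{1+p}dt\Big]\le U(1,y,v)-a\,\mathbb E\int_0^1|\bar u_t-u^*(1-t,\bar Y_t)|^{1+p}dt. \tag{6}$$
Equality holds for the solution of (4). That equation is well posed by the Yamada–Watanabe theorem on $[0,1)$ and the integrable bound $\beta(s,\cdot,v)\le Cs^{2\gamma-1}$.

**Step 2: rescaling.** Write $s=s_j$. For any model started at $x_j$, put $\bar u_t=s^{1-2\gamma}u_{st}$, and build $\bar Y$ from the Brownian motion $s^{-1/2}B_{st}$. Then
$$s^{-\gamma}J_s\ge a\int_0^1\bar u^{1+p}dt-O(s^{1-\gamma}),$$
with equality if $u\ge1$. If $\mathbb E\int\bar u^{1+p}dt$ stays bounded, then (1) and $\gamma<\frac12$ give
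$$\mathbb E\sup_t|Y^j_t-\bar Y_t|+s^{-\gamma}\mathbb E|V_s-v_j|+\mathbb E\int_0^1|s^{1-2\gamma}\sigma_{st}^2-\alpha v\bar u_t|\,dt\to0. \tag{7}$$
Optimal models satisfy this boundedness condition by Lemma A.1.

**Step 3: the continuation value becomes affine.** The functions
$$y'\mapsto s^{-\gamma}\big(\Psi(k+s^\gamma y',v_j)-\Psi(k,v_j)\big)$$
are equi-Lipschitz. Any subsequential limit $\psi$ is convex by Lemma A.3(ii). Testing Lemma A.3(i) with the constant control $u=1+\delta s^{2\gamma-1}$ gives
$$\mathbb E\psi(y'+\sqrt{\alpha v\delta}\,\mathcal N)-\psi(y')\le a\delta^{1+p}\qquad\text{for all }y'.$$
Divide by $\delta$ and let $\delta\downarrow0$. This yields $\psi''\le0$ in distributions, so $\psi$ is affine.

Along subsequences, the rescaled $f$ therefore converges to $\frac\mu2|y'|$ plus a linear function. The linear part has no effect, since $\bar Y$ is a martingale.

**Step 4: conclusion.** Let $\bar u^\circ$ be the control giving equality in (6). Using $u_{st}=1+s^{2\gamma-1}\bar u^\circ_t$ shows that the lower limit of the rescaled value is at least $U(1,y,v)$. Applied to the optimal models, (6) gives the matching upper limit and forces its last term to zero. With (7), this proves the convergence of the variance.

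The processes $\bar Y$ are tight. Every limit is a martingale with bracket $\int\beta(1-t,Y_t,v)\,dt$, so it solves (4). ∎

Let $\Pi_{y,v}$ be the law of $Y_1$ in (4). By uniqueness, it is weakly continuous in $(y,v)$. Put
$$q(v)=\frac{R(v)^{-1/p}}{\int\Theta(1,y,v)\,dy}.$$

**Lemma 3.4.** The law $\Pi_{y,v}$ has no atom in $(-R(v),R(v))$. As $\rho/R(v)\to0$,
$$\Pi_{y,v}(\pm[0,\rho])=\rho^m\,q(v)\,\Theta(1,y,v)\,(1+o(1)),$$
uniformly in $y$.

*Proof.* Once $|Y_t|\ge R(1-t)^\gamma$, the process stays constant. This settles the case $|y|\ge R$.

Otherwise, let $\Upsilon_t=e^{\gamma t}Y_{1-e^{-t}}/R$, and let $\zeta$ be its exit time from $(-1,1)$. Up to $\zeta$, its generator is
$$\mathcal L=\frac{(1-y^2)\partial_y^2+2py\,\partial_y}{2(2p+1)}.$$
The function $F=(1-y^2)^{p+1}$ vanishes at $\pm1$ and satisfies $\mathcal LF=-(1-\gamma)F$. The Doob transform by $F$ has generator
$$\frac{(1-y^2)\partial_y^2-(2p+4)y\,\partial_y}{2(2p+1)}.$$
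This is a Jacobi diffusion with reversible law $F\,dy/\int F$. Its eigenvalues grow quadratically, and its normalised eigenfunctions, the Gegenbauer polynomials, have polynomially growing sup norms. Its transition density relative to the reversible law is thus continuous for $t>0$ and tends to $1$ uniformly. Undoing the transform gives
$$\mathbb P(\zeta>t,\ \Upsilon_t\in dy')=e^{-(1-\gamma)t}\,\frac{F(y/R)}{\int F}\,(1+o(1))\,dy'.$$
It also shows that $\zeta$ is finite and has no atoms.

By symmetry, the probability of exiting at $+1$ from $y'$ has integral $1$ over $y'\in(-1,1)$, and likewise for $-1$. Finally, $Y_1=\pm Re^{-\gamma\zeta}$. Choose $t$ with $Re^{-\gamma t}=\rho$, so that $e^{-(1-\gamma)t}=(\rho/R)^m$. Since $\Theta(1,\cdot,v)$ is proportional to $F(\cdot/R)$ on $(-R,R)$, the formula follows. ∎

### 3.3 The time derivative

Choose $d_0\in(0,1)$ so that no other log-strike of maturity $\tau$ lies within $5d_0$ of $k$. Define
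$$Q_\varepsilon(s,x)=\frac{\varphi(s+\varepsilon,x)-\varphi(s,x)}{\varepsilon}.$$
In an optimal model for $\varphi(s,x)$, dynamic programming shows that $Q_\varepsilon(s-t,X_t)$ is a supermartingale if $\varepsilon>0$. If $\varepsilon<0$, it is a submartingale for $t\le s-|\varepsilon|$. Below, $\zeta_\rho$ is the exit time of Lemma A.1.

**Lemma 3.5.** Let $x=(z,v)$ with $|z-k|\le2d_0$. Let $I\subset(0,\infty)$ be compact, and for $s>0$ put $y=(z-k)/s^\gamma$.

(a) For $0\le s\le1$ and $0<\varepsilon\le1$, we have $Q_\varepsilon(s,x)\ge-C(1+v)^C$.

(b) For $v\in I$, small $s$ and $0<|\varepsilon|\le s/2$,
$$|Q_\varepsilon(s,x)|\le C_I+C_I\,s^{\gamma-1}(1+|y|)^{-3}.$$

(c) As $s\to0$ and $\varepsilon/s\to0$, we have $s^{1-\gamma}Q_\varepsilon(s,x)-\Theta(1,y,v)\to0$, uniformly for bounded $y$ and $v\in I$.

*Proof.* **Step 1: proof of (a).** First take $s=0$ and $|z-k|\le3d_0$. In an optimal model for $\mathcal S_\varepsilon\Psi(x)$,
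$$\varphi(\varepsilon,x)\ge\mathcal S_\varepsilon\Psi(x)+\mathbb Eg(Z_\varepsilon).$$
Until $Z$ has moved by $d_0$, the process $g(Z)$ is a convex function of the bounded martingale $e^Z$. By Lemma A.1, it moves that far before time $\varepsilon$ with probability $\lesssim\varepsilon$. Thus $g(z)-\mathbb Eg(Z_\varepsilon)\lesssim\varepsilon$, and Lemma A.3(i) gives the bound.

For $s>0$, use $Q_\varepsilon(s,x)\ge\mathbb EQ_\varepsilon(s-\zeta,X_\zeta)$ with $\zeta=\zeta_{d_0}$. On $\{\zeta=s\}$ the previous case applies. On $\{\zeta<s\}$, Lemma A.2(i) bounds the integrand by $C(1+v)^C(s-\zeta)^{-2}$ in absolute value. The contribution of this event is $\lesssim1$ by (13).

**Step 2: a rescaling inequality.** Let $v\in I$ and let $s$ be small. We claim that there is a number $\mathcal A=\mathcal A(s,x)$, with $|\mathcal A|\le Cs^\gamma$, such that for $|\delta|\le\frac12$,
$$\varphi((1+\delta)s,x)-\varphi(s,x)\ge\delta\mathcal A-C|\delta|\sqrt s-C\delta^2s^\gamma. \tag{8}$$
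No restriction on $z$ is needed here.

Take an optimal model for $\varphi(s,x)$, and let $\zeta=\zeta_\rho$ with $\rho=\frac12\min I$. Up to $\zeta$, apply (2) with
$$\Gamma(t)=(1+\delta)t,\qquad \sqrt{\hat V}=\sqrt v+\sqrt{1+\delta}\,(\sqrt V-\sqrt v).$$
Both variances stay in a compact subset of $(0,\infty)$. The process $\sqrt V$ has constant diffusion coefficient. So, in the new clock, $\sqrt{\hat V}$ has the correct diffusion coefficient and a drift error $O(\delta)$. The error is removed by a density with $\|D-1\|_2\le C|\delta|\sqrt s$.

With $\Delta=\sup_{t\le\zeta}|V_t-v|$, formula (2) gives $|\hat X_\zeta-X_\zeta|\le C|\delta|(s+\Delta)$ and
$$\Big|\hat J_\zeta-J_\zeta+\delta\int_0^\zeta\big(uh'(u)-h(u)\big)dt\Big|\le C(|\delta|\Delta+\delta^2)(s+J_s).$$
Let $\mathcal A$ be the expectation of the last integral. Lemma A.1 gives $|\mathcal A|\le Cs^\gamma$.

Now consider $|\varphi((1+\delta)(s-\zeta),\hat X_\zeta)-\varphi(s-\zeta,X_\zeta)|$. On $\{\zeta=s\}$ it is at most $C|\delta|(s+\Delta)$, because $f$ is Lipschitz. On $\{\zeta<s\}$ it is at most $C|\delta|/(s-\zeta)$, by Lemma A.2. By (1) and (13), its $L^2$ norm is at most $C|\delta|\sqrt s$. Dynamic programming gives
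$$\varphi((1+\delta)s,x)\ge\mathbb E\big[D\big(\varphi((1+\delta)(s-\zeta),\hat X_\zeta)-\hat J_\zeta\big)\big],$$
with equality at $\delta=0$. Replacing $D$ by $1$ costs at most $C|\delta|\sqrt s$. This proves (8).

**Step 3: proof of (c).** The function $\varphi(\cdot,x)$ is locally Lipschitz by Lemma A.2. At its points of differentiability, (8) gives
$$|s\,\partial_s\varphi-\mathcal A|\le C\sqrt s,\qquad\text{and hence}\qquad|\partial_s\varphi|\le Cs^{\gamma-1}. \tag{9}$$
Divide (8) by $s^\gamma$. For fixed $\delta$, Theorem 3.2 and self-similarity show that the left side tends to $U(1+\delta,y,v)-U(1,y,v)$, locally uniformly. Letting $\delta\to0$ from both sides gives $s^{-\gamma}\mathcal A\to\Theta(1,y,v)$. Integrating (9) in $s$ proves (c).

**Step 4: proof of (b).** By (a) and (9), only the upper bound for $|y|\ge1$ remains. Let $\rho=c_I|z-k|$, with $c_I>0$ so small that the closed $\rho$-ball around $x$ meets no strike and lies in $\{v'\ge\frac12\min I\}$.

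Near this ball, $g$ is affine in $e^z$. In an optimal model for $\varphi(\varepsilon,x')$, we have $\varphi(\varepsilon,x')\le\mathcal S_\varepsilon\Psi(x')+\mathbb Eg(Z_\varepsilon)$. Stopping as in Step 1 gives $\mathbb Eg(Z_\varepsilon)=g(z')+o(\varepsilon)$, uniformly on the ball. Hence
$$\limsup_{\varepsilon\downarrow0}\ \sup_{|x'-x|\le\rho}Q_\varepsilon(0,x')\le C_I.$$

Take an optimal model for $\varphi(s+\varepsilon,x)$. Let $\zeta=s\wedge\zeta_\rho$, with $\zeta_\rho$ defined for the horizon $s+\varepsilon$. Dynamic programming gives $Q_\varepsilon(s,x)\le\mathbb EQ_\varepsilon(s-\zeta,X_\zeta)$. On $\{\zeta<s\}$, (9) bounds the integrand by $C(s+\varepsilon-\zeta)^{\gamma-1}$. By (13),
$$\limsup_{\varepsilon\downarrow0}Q_\varepsilon(s,x)\le C_I+Cs^{\gamma-1}|y|^{-12}.$$
Integrating in $s$ proves (b). ∎

### 3.4 The calibrated law

Using Lemma 3.5(a), choose $C_1$ and then $C_2$ so large that
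$$\tilde Q_\varepsilon(s)=Q_\varepsilon(s,X^s)+C_1e^{C_2s}(1+V^s)^{C_1},\qquad 0<\varepsilon\le1,$$
is nonnegative when $|Z^s-k|\le2d_0$ and is a $\mathbb P^*$-supermartingale as $s$ decreases to $0$. The next lemma localises the supermartingale property, so that the other strikes play no role.

Fix $\vartheta\in(0,\frac12)$. Let $\chi(z,v)$ be upper semicontinuous, with values in $[0,1]$, and zero for $|z-k|>d_0$. Define
$$\chi^s(z,v)=\sup\big\{\chi(z',v'):\ |z'-z|\le s^{\gamma/2},\ |\sqrt{v'}-\sqrt v|\le s^\vartheta\big\}.$$

**Lemma 3.6.** For every $n\ge1$, all small $s$ and $0\le s'\le s/2$,
$$\mathbb E^*[\chi(X^{s'})\tilde Q_\varepsilon(s')]\le\mathbb E^*[\chi^s(X^s)\tilde Q_\varepsilon(s)]+C_ns^n,$$
uniformly in $\chi$ and $\varepsilon$.

*Proof.* First let $s/4\le s'\le s/2$. By (1) and Lemma A.1, outside an event whose probability is smaller than any power of $s$,
$$|Z^{s'}-Z^s|\le(1-2^{-\gamma/2})s^{\gamma/2},\qquad|\sqrt{V^{s'}}-\sqrt{V^s}|\le(1-2^{-\vartheta})s^\vartheta.$$
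When these bounds hold, $\chi^{s'}(X^{s'})\le\chi^s(X^s)$, and $\tilde Q_\varepsilon(s')\ge0$ wherever $\chi^s(X^s)>0$. Lemma A.2(i) gives $\|\tilde Q_\varepsilon(s')\|_2\le Cs^{-2}$. Therefore
$$\mathbb E^*[\chi^{s'}(X^{s'})\tilde Q_\varepsilon(s')]\le\mathbb E^*[\chi^s(X^s)\tilde Q_\varepsilon(s')]+Cs^n\le\mathbb E^*[\chi^s(X^s)\tilde Q_\varepsilon(s)]+Cs^n.$$
Iterating, and using $\chi\le\chi^{s'}$, proves the lemma for $s'>0$.

For $s'=0$, apply Fatou's lemma to the iterated inequality. Indeed, $\tilde Q_\varepsilon(s')\to\tilde Q_\varepsilon(0)$, and $\chi^{s'}(X^{s'})\ge\chi(X^0)$ with probability tending to one. ∎

**Proposition 3.7.** For $0<\nu'<\nu$, there are $C,r_0>0$ such that, for all $r\le r_0$ and $w>0$,
$$\mathbb P^*\big(|Z_\tau-k|\le r,\ w\le V_\tau\le2w\big)\le C\,(r/w)^m\min(1,w^{\nu'}).$$

*Proof.* Since $\mathbb P^*(V_\tau\le2w)\le C\min(1,w^\nu)$, we may assume that $r/w$ is small. Let $\chi$ be the indicator of the box in the statement, and let $x$ lie in this box. For a constant $L$, put $\varepsilon=Lr(r/w)^m$. On $[0,\varepsilon]$, use the constant control
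$$u=1+\frac{16r^2}{\alpha v\varepsilon}.$$
Its cost is at most $C\varepsilon+CL^{-p}r$. Fix $L$ with $CL^{-p}\le\mu/4$.

As $r\to0$ and $r/w\to0$, we have $\varepsilon=o(r)$ and $\varepsilon w=o(r^2)$. The dynamics then give
$$\mathbb E\big|X_\varepsilon-(z+4r\mathcal N,v)\big|=o(r),\qquad\mathcal N=B_\varepsilon/\sqrt\varepsilon.$$
For $|y|\le1$, we have $\mathbb E|y+4\mathcal N|-|y|\ge2$. The function $g-\frac\mu2|\cdot-k|$ is Lipschitz, and $C^1$ near $k$. With Lemma A.3(ii) and the symmetry of $\mathcal N$, these facts give
$$\mathbb Ef(z+4r\mathcal N,v)-f(x)\ge\mu r-o(r).$$
Hence $Q_\varepsilon(0,x)\ge\mu r/(2\varepsilon)=\frac{\mu}{2L}(w/r)^m$ on the box.

Apply Lemma 3.6 with $s'=0$. If $w$ is bounded below, take $s$ fixed, so that the right side is bounded by Lemma A.2(i).

If $w$ is small, take $s^\vartheta=\sqrt w$. Then $\chi^s$ is supported in $\{v\le6w\}$, where $\tilde Q_\varepsilon(s)\le C(w/s)^2$ by Lemma A.2(i). The right side is at most $Cw^{\nu+2-1/\vartheta}+C_ns^n$. This is at most $Cw^{\nu'}$ for $\vartheta$ close to $\frac12$ and $n$ large. ∎

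*Proof of Theorem 3.3.* Put $Y^s=(Z^s-k)/s^\gamma$, and let $\pi_s$ be $s^{\gamma-1}$ times the law of $(Y^s,V^s)$. Let $I\subset(0,\infty)$ be compact. On $\{V^s\in I\}$, Lemma A.1 gives $|X^0-X^s|\le Cs^\gamma$ with conditional probability at least $\frac12$. Since $m\gamma=1-\gamma$, Proposition 3.7 implies that, for small $s$,
$$\pi_s([-L,L]\times I)\le CL^m\qquad\text{for all }L\ge1. \tag{10}$$
As $m<3$, the integrals of $(1+|y|)^{-3}$ over $\mathbb R\times I$ are bounded and have uniformly small tails. For nonnegative $\chi\in C_c(0,\infty)$, set
$$\mathcal E_s(\chi)=\int\chi(v)\,\Theta(1,y,v)\,\pi_s(dy,dv).$$

**Step 1: $\mathcal E_s(\chi)$ converges.** We may assume $\chi\le1$. Let $\chi_1=\chi(v)\mathbf 1_{\{|z-k|\le d_1\}}$ with $0<d_1\le d_0$. By Lemma 3.5(b), (c) and (10), as $s\to0$ and $\varepsilon/s\to0$,
$$\mathbb E^*[\chi_1(X^s)\tilde Q_\varepsilon(s)]=\mathcal E_s(\chi)+O(d_1^m)+o(1).$$
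The term $O(d_1^m)$ accounts for the bounded part of $\tilde Q_\varepsilon$. The same expansion holds with $\chi_1^s$ in place of $\chi_1$.

In Lemma 3.6, take $\varepsilon=s'^2$, let $s'\to0$, and then let $s\to0$. This gives
$$\limsup_{s\to0}\mathcal E_s(\chi)\le\liminf_{s\to0}\mathcal E_s(\chi)+Cd_1^m.$$
Since $d_1$ is arbitrary, the limit $\mathcal E(\chi)$ exists. It is finite by (10), and so defines a Radon measure.

**Step 2: the limit is positive.** Fix $v_0>0$ and $0<\rho\le\min(d_0,v_0/4)$. Suppose $\chi\ge1$ on $I=[v_0-2\rho,v_0+2\rho]$, and put $\mathcal B=[k-d_0,k+d_0]\times I$.

Take an optimal model for $\varphi(s,x)$, where $x=(k,v)$ and $|v-v_0|\le\rho$. Let $s'\le s/2$ and $\varepsilon=s'^2$. Stop the submartingale $Q_{-\varepsilon}(s-t,X_t)$ at $\zeta_\rho\wedge(s-s')$. By Lemma A.2(i) and (13), an early exit contributes at most a constant. With $C_I$ from Lemma 3.5(b), we obtain
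$$Q_{-\varepsilon}(s,x)\le C+\mathbb E\big[(Q_{-\varepsilon}(s',X_{s-s'})-C_I)^+;\ X_{s-s'}\in\mathcal B\big].$$
By Lemma 3.5(c), the left side tends to infinity as $s\to0$, uniformly in $v$ and $s'$. So there is $s_0>0$ such that the last expectation is at least $1$ whenever $s\le s_0$.

The law of $V_{\tau-s_0}$ has full support. By Lemma A.4, with some $\mathbb P^*$-probability $p_0>0$, the process $X$ visits $\{k\}\times[v_0-\rho,v_0+\rho]$ during $[\tau-s_0,\tau-s_0/2]$. Conditioning at the first such visit gives, for $s'\le s_0/4$,
$$\mathbb E^*\big[(Q_{-\varepsilon}(s',X^{s'})-C_I)^+;\ X^{s'}\in\mathcal B\big]\ge p_0.$$
By Lemma 3.5(b), (c) and (10), the left side is at most $\mathcal E_{s'}(\chi)+o(1)$. Hence $\mathcal E(\chi)\ge p_0$.

**Step 3: proof of (5).** Let $I$ be a compact neighbourhood of the support of $\chi$. Fix $\rho<\min_IR$, and define $s$ by $r=\rho s^\gamma$. By (1), the event $\{V^s\notin I\}$ contributes less than any power of $s$ to the expectation in (5).

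On $\{V^s\in I\}$, condition on $\mathcal F_{\tau-s}$. The conditional expectation is at most $C(1+|Y^s|)^{-3}$ by Lemma A.1. For bounded $Y^s$, it equals
$$\chi(V^s)\,\Pi_{Y^s,V^s}(\pm[0,\rho])+o(1)$$
uniformly, by Theorem 3.2 and the absence of atoms in Lemma 3.4. By (10), the quantity in (5) is therefore
$$\rho^{-m}\int\chi(v)\,\Pi_{y,v}(\pm[0,\rho])\,\pi_s(dy,dv)+o(1).$$
By Lemma 3.4, the first term equals $\mathcal E_s(q\chi)$ up to a factor that tends to $1$ as $\rho\to0$, uniformly in $s$. Let $r\to0$ and then $\rho\to0$. This proves (5) with $\int\chi\,d\Lambda=\mathcal E(q\chi)$, and Step 2 shows that $\Lambda$ charges every interval.

**Step 4: the marginal law.** If $\nu>m$, choose $\nu'\in(m,\nu)$. The numbers $w^{-m}\min(1,w^{\nu'})$ are summable over $w\in2^{\mathbb Z}$. By Proposition 3.7, the measures
$$r^{-m}\,\mathbb P^*(|Z_\tau-k|\le r,\ V_\tau\in dv)$$
are then bounded and tight on $(0,\infty)$. So $\Lambda$ is finite and (5) extends to $\chi\equiv1$. ∎

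## 4 LSV calibration

The theorems require a positive multiplier. Its existence can be read off the quotes before the calibration is run. Let $c_i^H$ be the price of the $i$-th put in the reference Heston model.

**Proposition 4.1.** If $c_j>c_j^H$ for some $j$, then $\lambda_i>0$ for some $i$.

*Proof.* Suppose that every $\lambda_i\le0$. We show first that $u\le1$ under $\mathbb P^*$. Put
$$A=\langle M\rangle,\qquad A^0_t=\alpha\int_0^tV\,dt',\qquad A'_t=\min_{t'\le t}\big(A_{t'}+A^0_t-A^0_{t'}\big).$$
Then $A'\le A$ and $dA'=\alpha Vu'\,dt$. Here $u'=u\le1$ almost everywhere on $\{A'=A\}$, and $u'=1$ elsewhere. In particular, $h(u')\le h(u)\mathbf 1_{\{u\le1\}}$.

The process $M$ is a square-integrable martingale for $\mathcal H_t=\mathcal F_t\vee\sigma(W)$. Since $A$ is strictly increasing, we may set $\varsigma_t=A^{-1}(A'_t)\le t$. This is an $\mathcal H$-stopping time, because for $t_1<t$,
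$$\{\varsigma_t\le t_1\}=\Big\{\min_{t'\le t_1}\big(A_{t'}+A^0_t-A^0_{t'}\big)\le A_{t_1}\Big\}.$$
In the filtration $\mathcal F_t\cap\mathcal H_{\varsigma_t}$, the process $W$ is a Brownian motion, and $M'_t=M_{\varsigma_t}$ is a martingale orthogonal to $W$ with bracket $A'$. Replacing $M$ by $M'$ thus gives a model $(Z',V)$ with control $u'$.

Given $W$, each put payoff is a convex nonincreasing function of the supermartingale $e^{M-A/2}$. Optional stopping gives $\mathbb EG_i(Z'_{\tau_i})\le\mathbb EG_i(Z_{\tau_i})$. As $\lambda\le0$, the new model would do strictly better in (3) unless $u\le1$ almost everywhere.

Now multiply $e^Z$ by the stochastic exponential of $\int\sqrt{\alpha V(1-u)}\,dB''$, where $B''$ is an independent Brownian motion. The product is a Heston price process. Jensen's inequality gives $c_j\le c_j^H$ for every $j$, a contradiction. ∎

**Corollary 4.2.** Under Assumption 3.1, suppose that $\nu>1+1/p$ and that some quote exceeds its Heston price. Then there are a quote $(\tau_i,K_i)$ and a constant $C_i\in(0,\infty)$ such that $P(K)=\mathbb E^*(K-e^{Z_{\tau_i}})^+$ satisfies
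$$P(K)=c_i+P'(K_i)(K-K_i)+C_i\,|K-K_i|^{2+1/p}(1+o(1)),\qquad K\to K_i.$$
The implied density $P''(K_i)$ exists and is zero. The expansion holds at every quote with $\lambda_i>0$.

*Proof.* Apply Proposition 4.1, and integrate (5) with $\chi\equiv1$. The constant is $C_i=\Lambda((0,\infty))/((m+1)K_i^m)$. ∎

A butterfly of half-width $r$ centred at such a strike has a model price of order $r^{2+1/p}$. Any model with a positive continuous density prices it at order $r^2$, so the ratio of the two prices tends to zero. The calibrated smile is also not three times differentiable at $K_i$, however smooth the model that generated the quotes.

**Remark 4.3.** Guo, Loeper and Wang take $p=4$. In their Example 2, $\nu=1.5625>1.25$, so the marginal statement of Theorem 3.3 applies. In their foreign exchange example, $\nu\approx0.169$, and we obtain Theorem 3.2 and the local statement (5).

**Remark 4.4.** The radius $R(v)$ is proportional to $v^{1-\gamma}$. The limiting variance $\beta$ is therefore not of the traditional form $L^2(t,z)\,v$, since even its support depends on $v$.

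## A Appendix

Throughout the Appendix, $f$ is any bounded Lipschitz function.

### A.1 Moments

**Lemma A.1.** In an optimal model for $\mathcal S_sf(x)$, for every $n\ge1$, we have $\|J_s\|_n\le C$ and
$$|\mathcal S_sf(x)-f(x)|+\|J_s\|_n+\Big\|\sup_{t\le s}|X_t-x|\Big\|_n\lesssim\ell:=s^\gamma(v+s)^{1-\gamma}. \tag{11}$$
For $\rho>0$, let
$$\zeta_\rho=s\wedge\inf\big\{t:\ |X_t-x|\ge\rho-\tfrac\rho2(1-t/s)^{\gamma/2}\big\}. \tag{12}$$
Then $|X_t-x|\le\rho$ up to $\zeta_\rho$, and for $n\ge12$,
$$\mathbb E\big[(1-\zeta_\rho/s)^{-2};\ \zeta_\rho<s\big]\lesssim(s^\gamma/\rho)^n. \tag{13}$$

*Proof.* Let $V^*=\sup_{t\le s}V_t$. Since $u^{1+p}\le C(1+h(u))$, Hölder's inequality gives, in every model,
$$\langle Z\rangle_s\le CV^*s^{p/(p+1)}(s+J_s)^{1/(p+1)}\le C\ell^2\frac{V^*}{v+s}\Big(1+\frac{J_s}\ell\Big)^{1/(p+1)}.$$
By (1) and the Burkholder–Davis–Gundy inequality,
$$\Big\|\sup_{t\le s}|X_t-x|\Big\|_n\lesssim\ell\,\big(1+\|J_s\|_n/\ell\big)^{1/(p+1)}. \tag{14}$$
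Comparing the optimal model with $u\equiv1$ yields $\mathbb EJ_s\lesssim\ell(1+\mathbb EJ_s/\ell)^{1/(p+1)}$, and so $\mathbb EJ_s\lesssim\ell$. The same comparison gives $\mathbb EJ_s\le2\|f\|_\infty$.

Applied to the conditional laws, these bounds give $\mathbb E[J_s-J_t\mid\mathcal F_t]\le\Xi$, where
$$\Xi=\min\big\{2\|f\|_\infty,\ C(1+V^*)^Cs^\gamma(V^*+s)^{1-\gamma}\big\}.$$
The Garsia–Neveu inequality (Dellacherie and Meyer, 1982, Chapter VI) then gives $\|J_s\|_n\le n\|\Xi\|_n$. With (14), this proves (11).

Let $t_j=s(1-2^{-j})$. If $t_j\le\zeta_\rho<t_{j+1}$, then $X$ moves by at least $c\rho2^{-j\gamma/2}$ after time $t_{(j-1)\vee0}$. By the conditional form of (11), this has probability $\lesssim(s^\gamma2^{-j\gamma/2}/\rho)^n$. Multiply by $4^{j+1}$ and sum over $j$, using $n\gamma/2>2$. ∎

### A.2 Lipschitz bounds

**Lemma A.2.** The Lipschitz constant of $\mathcal S_sf$ in $z$ is at most that of $f$. Moreover, in the sense of local Lipschitz bounds:

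(i) $|\partial_s\mathcal S_sf|\lesssim(1+v/s)^2$;

(ii) $|\partial_v\mathcal S_sf|\lesssim(v/s)^{1/2}$ for $s\le v$;

(iii) for each $s>0$, the function $\mathcal S_sf$ is bounded and Lipschitz on $\mathbb R\times[0,\infty)$.

*Proof.* The first claim follows from translation invariance in $z$.

Let $\psi$ be smooth on $[0,1]$ with $\psi(1)=0$. Apply (2) to an optimal model, with $\Gamma'(t)=1+\delta\psi(t/s)$ and $\hat V=\Gamma'V$. The process $\hat V$ has the correct diffusion coefficient in the new clock. Its drift is corrected by making
$$W+\xi^{-1}\int\big(\Gamma''/\Gamma'+\kappa(\Gamma'-1)\big)\sqrt V\,dt$$
a Brownian motion. The coefficient of $\sqrt V$ is $O(|\delta|/s)$, and $\int_0^sV\,dt$ has an exponential moment. So, for $|\delta|$ small, locally uniformly in $(s,v)$, Novikov's condition holds and
$$\|D-1\|_2\le C|\delta|(1+v/s)^{1/2}.$$
We also have $\hat V_s=V_s$ and
$$|\hat J_s-J_s|\le C|\delta|(s+J_s),\qquad|\hat Z_s-Z_s|\le C|\delta|\big(v|\psi(0)|+s+sV^*\big).$$
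Therefore
$$\begin{aligned}&\mathcal S_sf(z,v)-\mathcal S_{\Gamma(s)}f(z,\Gamma'(0)v)\\&\qquad\le C|\delta|\Big[(1+v/s)^{1/2}\big(\|f(X_s)-f(x)\|_2+\|J_s\|_2\big)+s(1+v)+v|\psi(0)|\Big].\end{aligned} \tag{15}$$
Here $C$ depends on $f$ only through its Lipschitz constant in $z$.

The choice $\psi(0)=0$, $\int\psi=1$ changes only $s$. The choice $\psi(0)=1$, $\int\psi=0$ changes only $v$. Both signs of $\delta$ are allowed, so (11) and $\ell\le v+s$ give (i) and (ii). The norms in (15) are also bounded by constants, which gives (iii) for $v$ bounded away from zero.

It remains to treat small variances. Let $0\le v\le w$ with $w$ small, and let $s'\in[s/2,s]$. Let $\zeta$ be the minimum of $s/4$ and the time at which $V$ hits $w$. The drift of $V$ is at least $\kappa\theta/2$ before $\zeta$, so $\mathbb E\zeta\le Cw$. By (i) and boundedness,
$$|\mathcal S_{s'-\zeta}f(X_\zeta)-\mathcal S_{s'}f(z,w)|\le C\zeta+C|Z_\zeta-z|.$$
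Since $\mathbb E\langle Z\rangle_\zeta\le Cw\,\mathbb E[\zeta+J_\zeta]$, the right side has expectation at most $Cw+\mathbb EJ_\zeta$. Dynamic programming, with $u\equiv1$ for the lower bound, gives
$$|\mathcal S_{s'}f(z,v)-\mathcal S_{s'}f(z,w)|\le Cw.$$
In particular, $\mathcal S_sf$ is continuous at $v=0$.

For small $v>0$, the function $f_1=\mathcal S_{s-v}f$ consequently satisfies
$$|f_1(x')-f_1(x'')|\le C(|z'-z''|+v'+v'').$$
Under this condition, the proof of (11) remains valid with $\ell$ replaced by the sum of the initial variance and the horizon. Apply (15) to $\mathcal S_vf_1(z,v)=\mathcal S_sf(z,v)$, with horizon $v$. Its right side is at most $C|\delta|v$, which completes (iii). ∎

### A.3 The continuation value

**Lemma A.3.** Let $\Psi=\mathcal S_sf$ for a fixed $s>0$.

(i) For $0<\varepsilon\le1$, we have $|\mathcal S_\varepsilon\Psi-\Psi|\lesssim\varepsilon$.

(ii) As $r\downarrow0$, uniformly in $(z,v)$,
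$$\Psi(z+r,v)+\Psi(z-r,v)-2\Psi(z,v)\ge-o(r).$$

*Proof.* Part (i) follows from Lemma A.2(i).

For (ii), take an optimal model from $(z,v)$ and fix $\delta>0$. Let $\zeta$ be the minimum of $s$ and the time at which $\langle M\rangle$ reaches $\delta$. Set
$$D^\pm=\exp\Big(\mp\frac r\delta M_\zeta-\frac{r^2}{2\delta^2}\langle M\rangle_\zeta\Big).$$
Under $D^\pm\cdot\mathbb P$, the process $Z_t\mp r\pm\frac r\delta\langle M\rangle_{t\wedge\zeta}$ defines a model from $(z\mp r,v)$ with the same $u$. It ends at $Z_s$ unless $\langle M\rangle_s<\delta$.

We have $\|D^++D^--2\|_2\le C_\delta r^2$ and $\|f(X_s)-J_s\|_2\le C$. For small $r$, the second difference is thus at least
$$-C_\delta r^2-Cr\,\mathbb P(\langle M\rangle_s<\delta)^{1/2}.$$
It suffices to show that this probability tends to zero with $\delta$, uniformly in $(z,v)$. By Hölder's inequality,
$$\int_0^sV^{1-1/p}dt\le\Big(\int_0^sVu\,dt\Big)^{1-1/p}\Big(\int_0^su^{1-p}dt\Big)^{1/p}.$$
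The last integral has bounded expectation. By comparison, the left side dominates its counterpart for $v=0$, which is almost surely positive. The claim follows. ∎

### A.4 Reaching the strike

**Lemma A.4.** Let $I\ni v$ be an open interval with compact closure in $(0,\infty)$. Let $\zeta$ be the minimum of $s/2$ and the exit time of $V$ from $I$. In an optimal model for $\mathcal S_sf(x)$, the process $Z$ hits any given level $k$ by time $\zeta$ with positive probability.

*Proof.* Let $\psi=u^{-1}\mathbf 1_{\{1/j\le u\le1/2,\ V\in I\}}$ and $E_j=\mathbb E\int_0^s\psi\,dt$. Compare $u$ with $u(1+\delta\psi)^2$, divide by $\delta$, and let $\delta\downarrow0$. Optimality and the Lipschitz bound on $f$ give
$$-2\,\mathbb E\int_0^s\psi uh'(u)\,dt\le C\Big(\mathbb E\int_0^s\psi^2Vu\,dt\Big)^{1/2}+C\,\mathbb E\int_0^s\psi Vu\,dt\le C\sqrt{E_j}+C.$$
For $u\le\frac12$, we have $-h'(u)\ge c/u$, so the left side is at least $2cE_j$. Hence $E_j$ is bounded, and
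$$\mathbb E\int_0^su^{-1}\mathbf 1_{\{V\in I\}}dt\le C,$$
uniformly in the starting point. The same bound holds conditionally after every stopping time.

It follows that $\int_0^{\cdot\wedge\zeta}L(\alpha Vu)^{-1/2}dB$ is a BMO martingale for every $L\in\mathbb R$. The stochastic exponential of a continuous BMO martingale is uniformly integrable (Kazamaki, 1994, Theorem 2.3), so it defines an equivalent measure. Under this measure, the law of $\zeta$ is unchanged and $e^{Z_t-Lt}$ is a local martingale up to $\zeta$.

Suppose that $Z$ almost surely avoids $k$ up to $\zeta$. If $z<k$, this local martingale is bounded, so $e^z\le e^k\,\mathbb Ee^{-L\zeta}$. If $z>k$, it is a supermartingale, so $e^z\ge e^k\,\mathbb Ee^{-L\zeta}$. Since $\zeta>0$, we reach a contradiction by letting $L\to+\infty$ in the first case and $L\to-\infty$ in the second. ∎

## References

Avellaneda, M., Friedman, C., Holmes, R. and Samperi, D. (1997). Calibrating volatility surfaces via relative-entropy minimization. *Applied Mathematical Finance* 4, 37–64.

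Backhoff-Veraguas, J. and Beiglböck, M. (2023). The most exciting game. arXiv:2305.14037.

Backhoff-Veraguas, J. and Zhang, X. (2024). Specific Wasserstein divergence between continuous martingales. arXiv:2404.19672.

Bénilan, P. and Crandall, M. G. (1981). Regularizing effects of homogeneous evolution equations. In *Contributions to Analysis and Geometry*. Johns Hopkins University Press.

Chassagneux, J.-F., Crépey, S., Loeper, G. and Ruelland, J. (2026a). Differentiability and convexity of the solution maps for fully non-linear parabolic HJB equations. arXiv:2610.35476.

Chassagneux, J.-F., Crépey, S., Loeper, G. and Ruelland, J. (2026b). Well-posedness of semimartingale optimal transport with partial marginal constraints for model calibration. arXiv:2611.17902.

Dellacherie, C. and Meyer, P.-A. (1982). *Probabilities and Potential B*. North-Holland.

Dupire, B. (1994). Pricing with a smile. *Risk* 7, 18–20.

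El Karoui, N. and Tan, X. (2013). Capacities, measurable selection and dynamic programming, Part II. arXiv:1310.3364.

Guo, I., Loeper, G., Obłój, J. and Wang, S. (2021). Optimal transport for model calibration. arXiv:2107.01978.

Guo, I., Loeper, G. and Wang, S. (2022). Calibration of local-stochastic volatility models by optimal transport. *Mathematical Finance* 32. arXiv:1906.06478.

Haussmann, U. G. and Lepeltier, J.-P. (1990). On the existence of optimal controls. *SIAM Journal on Control and Optimization* 28, 851–902.

Huesmann, M. and Trevisan, D. (2019). A Benamou–Brenier formulation of martingale optimal transport. *Bernoulli* 25. arXiv:1707.01493.

Joseph, B., Loeper, G. and Obłój, J. (2023). Calibration of local volatility models with stochastic interest rates using optimal transport. arXiv:2305.00200.

Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Springer.

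Krylov, N. V. (2004). Quasiderivatives and interior smoothness of harmonic functions associated with degenerate diffusion processes. *Electronic Journal of Probability* 9.

Samperi, D. (2002). Calibrating a diffusion pricing model with uncertain volatility: regularization and stability. *Mathematical Finance* 12.

Tan, X. and Touzi, N. (2013). Optimal transportation under controlled stochastic dynamics. *Annals of Probability* 41.

Vázquez, J. L. (2007). *The Porous Medium Equation: Mathematical Theory*. Oxford University Press.
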